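# Losing the flow: Order reduction of multi-step proximal methods on smooth trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step proximal point methods are motivated by their small truncation error as discretizations of gradient flow. We show that on convex objectives, strongly stable methods of order $p\ge3$ are at best first-order accurate in the worst case, even when the trajectory is smooth. The result holds in dimension at least three, with starting errors $\alpha^p$ for step size $\alpha$. It allows bounded coefficients and comparable step sizes that vary in any prescribed way. For proximal methods with constant coefficients, we find the sharp threshold on $\alpha L$ at which the order is lost on $L$-smooth functions. When such a method is not A-stable and the gradient is $\nu$-Hölder with $1/3\le\nu<1$, its worst-case order on smooth trajectories is exactly $\min\{p,\frac{1+\nu}{2(1-\nu)}\}$.

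## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),$$
where $F$ is proper, closed and convex. Huang and Sun [12, 13] proposed the multi-step proximal point method
$$\tilde x_k=\sum_{i=1}^\tau\xi_i x_{k-i},\qquad x_k=\operatorname{prox}_{\bar\xi\alpha F}(\tilde x_k).\tag{1}$$
They take the coefficients from the backward differentiation formulas (BDF), and attribute the observed gains to a smaller truncation error with respect to gradient flow. Their main interest is in nonsmooth and badly conditioned problems, where classical error bounds say little because the constants depend on the smoothness of $F$.

This raises two questions. First, if the trajectory is smooth, so that the truncation error really is $O(\alpha^p)$, do the iterates follow it to order $p$? Second, if they do not, can more memory or better coefficients repair this?

There are reasons to expect a positive answer. Dahlquist's order-two barrier concerns complex spectra, whereas Hessians have real spectra. Moreover, BDF3 to BDF5 dissipate a modified energy on every convex function at every step size.

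We answer both questions negatively for strongly stable methods with prescribed coefficients, in dimension at least three. Without changing the trajectory, we perturb a strongly convex objective so that an error of size $\alpha^p$ grows to size $\alpha$. On the same objective, BDF2 has error $O(\alpha^2)$.

### 1.1 Related Work

**Nonlinear stability.** A-stable constant-coefficient multi-step methods have order at most two [3]. Dahlquist's G-stability theorem [4] gives error bounds for them that are uniform over monotone operators, with an analogue for disks in the stability region; see [11, Chapter V]. The converse link between uniform convergence and nonlinear stability has been studied for Runge–Kutta methods [5]. Trouble caused by rotating eigenvectors is also classical [14]. These negative results use time-dependent or non-gradient equations.

**Higher-order BDF.** Full order is known under further hypotheses, such as a singular perturbation structure [15] or the parabolic structure used in the multiplier technique [17, 1].

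**Gradient flows.** The proximal point method has order one without smoothness of the trajectory [18]. Matthes and Plazotta [16] show that BDF2 can fall to order one at a kink of the trajectory. Our trajectories have no kinks and can be analytic. Energy dissipation is known for BDF3 to BDF5 [2, 19] and for other high-order schemes [20].

**Convex counterexamples.** Closest in spirit are Sanz-Serna and Zygalakis [21], who show that Runge–Kutta methods can fail to be contractive on convex gradient systems. We borrow from performance estimation [22] the idea of choosing the iterates first and the function afterwards. It is also used to construct cycles of momentum methods [10].

### 1.2 Contributions

All results concern strongly stable methods and smooth trajectories. The lower bounds require $n\ge3$.

- We prove that every linear multi-step method of order $p\ge3$ has worst-case order at most one on strongly convex functions, with starting errors $\alpha^p$ (Theorem 1). Bounded coefficients and comparable steps may vary in any prescribed way. Dahlquist's barrier does not cover this setting, so we prove a variable-coefficient substitute (Lemma 2).
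- For (1), we show that the classical disk condition is sharp for convex gradient flows. Below a threshold on $\alpha L$ the error is $O(\alpha^p)$, and above it the worst-case error is $\Omega(\alpha)$ (Theorem 2).
- For (1), we determine the exact worst-case order on convex functions with $\nu$-Hölder gradient. This covers $\nu\ge1/3$ for every method that is not A-stable, and all $0<\nu<1$ for BDF3 to BDF5 (Theorem 3).

## 2 Preliminary

### 2.1 Function conditions

**Definition 1.** A function $F$ is *$\mu$-convex* if $F-\frac\mu2\|\cdot\|^2$ is convex; $\mu$ may be negative. It is *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. For $0<\nu<1$, it is *$(\nu,H)$-smooth* if
$$\|\nabla F(x)-\nabla F(y)\|\le H\big(\|x-y\|^\nu+\|x-y\|\big)\quad\text{for all }x,y.$$

A *trajectory* of $F$ is a $C^1$ curve $u:[0,T]\to\mathbb R^n$ with $-\dot u(t)\in\partial F(u(t))$. For convex $F$ this is the proximal flow of [12].

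### 2.2 Discretizing the flow

Let $0<\alpha\le1$ and $t_k=\alpha s_k$, with $s_0=0$. We consider
$$x_k=\sum_{i=1}^\tau\xi_{k,i}x_{k-i}-\alpha\sum_{i=0}^\tau\beta_{k,i}\,g_{k-i},\qquad g_j\in\partial F(x_j),\quad k\ge\tau.\tag{2}$$
If $\beta_{k,0}>0$, this is one proximal step.

**Assumption 1.** The grid and coefficients do not depend on $F$ or on the iterates, and $\beta_{k,0}\ge0$. There are constants $\tau$, $c_0>0$, $C_0$ and $0<\rho<1$, independent of $\alpha$, such that:

- $c_0\le s_k-s_{k-1}\le1$ and $|\xi_{k,i}|,|\beta_{k,i}|\le C_0$.
- (*Strong stability.*) If $j\ge\tau-1$ and $y_k=\sum_i\xi_{k,i}y_{k-i}$ for all $k>j$, then $|y_k-y_{k-1}|\le C_0\rho^{k-j}\max_{0\le i<\tau}|y_{j-i}|$ for all $k>j$.

**Definition 2.** The method has *order $p\ge1$* if
$$Q(s_k)=\sum_i\xi_{k,i}Q(s_{k-i})+\sum_i\beta_{k,i}Q'(s_{k-i})$$
for all $k\ge\tau$ and all polynomials $Q$ of degree at most $p$. We write
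$$e_k=x_k-u(t_k),\qquad \operatorname{err}_\alpha(F)=\max_{t_k\le T}\|e_k\|.$$
A start is *accurate* if $\|e_k\|\le\alpha^p$ for $k<\tau$.

Method (1) is the case of constant coefficients, $s_k=k$, $\beta_{k,0}=\bar\xi>0$, and no past gradients. For it, define
$$\delta(\zeta)=\frac1{\bar\xi}\Big(1-\sum_i\xi_i\zeta^i\Big)=(1-\zeta)\,a(\zeta).$$
Order one gives $a(1)=1$. Strong stability says that $a$ has no zero with $|\zeta|\le1$. Set
$$\ell^*=\sup\Big\{\ell>0:\ \operatorname{Re}\frac1{\delta(\zeta)}\ge-\frac1\ell\ \text{ for all }|\zeta|=1,\ \zeta\ne1\Big\}.\tag{3}$$
We have $\ell^*=\infty$ exactly when the method is A-stable. In that case $p\le2$, and G-stability gives $\operatorname{err}_\alpha(F)=O(\alpha^p)$ on smooth trajectories, uniformly over convex $F$ [3, 4]. We call (1) *dissipative* if $\operatorname{Re}a>0$ on the unit circle.

| | BDF1 | BDF2 | BDF3 | BDF4 | BDF5 | BDF6 |
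|---|---|---|---|---|---|---|
| $\ell^*$ | $\infty$ | $\infty$ | $14.1$ | $5.5$ | $2.7$ | $1.1$ |
| dissipative | yes | yes | yes | yes | yes | no |

*Table 1: Constants for BDF$p$, where $\delta=\sum_{j=1}^p(1-\zeta)^j/j$. The finite entries are rounded values of (3) and are not used in the proofs.*

### 2.3 Perturbations that keep the trajectory

The lower bounds start from any base problem of the following kind.

**Assumption 2.** The dimension is $n\ge3$. The function $f$ is $L_0$-smooth and $\mu$-convex with $\mu>0$, and $u\in C^{p+1}([0,T])$ is a nonconstant trajectory of $f$. The start is one of the following.

- (*Shifted.*) For $k<\tau$, $e_k=\alpha^p\mathbf n_0$, where $\mathbf n_0$ is a fixed unit vector orthogonal to $\dot u(0)$.
- (*Exact.*) For $k<\tau$, $e_k=0$. Here we also require that the method is (1), that it does not have order $p+1$, and that $\dot u(0)$ and $u^{(p+1)}(0)$ are linearly independent.

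**Definition 3.** A *perturbation* is a $(-\mu/2)$-convex $C^1$ function $\Psi\ge0$ that vanishes on $u([0,T])$.

For any perturbation, $F=f+\Psi$ is strongly convex and has the same trajectory $u$.

**Example: A quadratic.** Let $f(x)=\frac12x^T\operatorname{diag}(1,2,1)\,x$ and $u(t)=(e^{-t},e^{-2t},0)$. Both starts are allowed for every method in Table 1.

## 3 Analysis over smooth trajectories

Assumption 1 is in force throughout. Each upper bound holds in every dimension, for every trajectory $u\in C^{p+1}$ and every accurate start. Its constant depends only on the method, $T$, the derivatives of $u$ of orders $1$ to $p+1$, and the stated parameters $\ell$ or $(\nu,H)$.

### 3.1 A barrier for variable coefficients

**Theorem 1.** *Let method (2) have order $p\ge3$, and let Assumption 2 hold.*

*(a) There are $\ell<\infty$ and $c>0$ such that, for every small $\alpha$, some $C^\infty$ perturbation with $\|\nabla\Psi\|\le\sqrt\alpha$ makes $F=f+\Psi$ an $(\ell/\alpha)$-smooth function with*
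$$\operatorname{err}_\alpha(F)\ge c\,\alpha.$$

*(b) There is one perturbation, independent of $\alpha$, such that $F=f+\Psi$ is $(1/3,L_0)$-smooth and*
$$\limsup_{\alpha\to0}\ \operatorname{err}_\alpha(F)/\alpha>0.$$

*Proof.* See Appendix A.

The proof has three parts. Order three forces the method to generate energy in response to some short sequence of forces, which we call a burst. Repeated bursts in the normal directions then push the iterates away from the trajectory. Finally, consecutive iterates are a distance of order $\alpha$ apart, so strong convexity leaves slack of order $\alpha^2$ between them. This is enough for one convex function to produce all the forces.

### 3.2 The step size threshold

**Theorem 2.** *Let method (1) have order $p$.*

*(a) If $0<\ell<\ell^*$, then $\operatorname{err}_\alpha(F)\le C\alpha^p$ for every convex $L$-smooth $F$ with $\alpha L\le\ell$.*

*(b) If $\ell>\ell^*$ and Assumption 2 holds, then the conclusion of Theorem 1(a) holds with this $\ell$.*

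*(c) If the method is dissipative, then $\operatorname{err}_\alpha(F)\le C\alpha$ for every proper closed convex $F$.*

*Proof.* Part (b) is proved in Appendix A, and the others in Appendix B.

Part (a) is the classical disk argument, which uses only cocoercivity of $\nabla F$. Part (b) shows that the gradient structure does not improve the threshold. For BDF3 to BDF5, the worst-case error therefore jumps from $\Theta(\alpha^p)$ to $\Theta(\alpha)$ at $\alpha L=\ell^*$.

### 3.3 The exact order for Hölder gradients

**Theorem 3.** *Let method (1) have order $p$ and $\ell^*<\infty$. Let $0<\nu<1$, and suppose that $\nu\ge1/3$ or that the method is dissipative. Put*
$$r=\min\Big\{p,\ \max\Big\{1,\ \frac{1+\nu}{2(1-\nu)}\Big\}\Big\}.$$

*(a) For small $\alpha$, every convex $(\nu,H)$-smooth $F$ satisfies $\operatorname{err}_\alpha(F)\le C\alpha^r$.*

*(b) Under Assumption 2, for every small $\alpha$ some perturbation makes $F=f+\Psi$ a $(\nu,L_0)$-smooth function with $\operatorname{err}_\alpha(F)\ge c\alpha^r$. A single perturbation achieves this along a sequence $\alpha\to0$.*

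*Proof.* Part (b) is proved in Appendix A, and part (a) in Appendix B.

**Example: BDF3.** The order is $1$ for $\nu\le1/3$, is $3/2$ at $\nu=1/2$, and reaches $3$ at $\nu=5/7$. For $\nu<3/5$, BDF3 is less accurate than BDF2 in the worst case.

## 4 Conclusion and Future Work

Among the strongly stable methods (1), the best order that holds uniformly over convex objectives on smooth trajectories is two. Raising the truncation order beyond two lowers the uniform order to at most one, and prescribed variation of the coefficients or steps does not prevent this. These are worst-case statements about following the flow. They do not contradict the gains in minimization speed observed in [12].

We leave open dimensions one and two, the borderline $\alpha L=\ell^*$, and non-dissipative methods with $\nu<1/3$. Methods that choose their coefficients from the iterates are also outside our results.

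## Appendix A. LOWER BOUND PROOFS

Constants $c,C>0$ and those in $O(\cdot)$ never depend on $\alpha$ or on the indices.

### A.1 Bursts

Consider the linear recursion
$$y_k=\sum_{i=1}^\tau\xi_{k,i}y_{k-i}+\sum_{i=0}^\tau\beta_{k,i}\phi_{k-i}+d_k,\qquad k\ge\tau,\tag{4}$$
and put $d_k=0$ for $k<\tau$. By Taylor's theorem, the error $e_k$ satisfies (4) with
$$\phi_j=-\alpha\big(g_j+\dot u(t_j)\big),\qquad \|d_k\|\le C\alpha^{p+1}.\tag{5}$$

**Lemma 1.** *There are kernels $K,J$ and bounded sequences $b_j,\tilde b_j$ such that every solution of (4) with $y_0=\dots=y_{\tau-1}$ satisfies*
$$y_k=y_0+\sum_{j\le k}\big(K_{k,j}\phi_j+J_{k,j}d_j\big),\qquad |K_{k,j}-b_j|+|J_{k,j}-\tilde b_j|\le C\rho^{k-j}.$$

*Proof.* For $j\ge\tau$, let $J_{\cdot,j}$ vanish before $j$, equal $1$ at $j$, and follow the homogeneous recursion afterwards. It converges geometrically by strong stability. Put $J_{\cdot,j}=0$ for $j<\tau$, and $K_{k,j}=\sum_{i:\,j+i\ge\tau}\beta_{j+i,i}J_{k,j+i}$. The formula follows by superposition. ∎

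**Definition 4.** The method *has bursts at level $\ell$* if there are $M\in\mathbb N$ and $\eta>0$, independent of $\alpha$, with the following property. For every $m\ge\tau$ there are real sequences $\varphi,\chi$, supported in $(m,m+M]$ and bounded by $1/\eta$, such that $y_k=\sum_{j\le k}K_{k,j}\varphi_j$ satisfies
$$\chi_k+\varphi_ky_k+\varphi_k^2/\ell\le-\eta\quad(m<k\le m+M),\qquad \sum_kb_k\chi_k\ge\eta.\tag{6}$$

It suffices to find a uniformly bounded $\varphi$ with
$$\sum_kb_k\big(\varphi_ky_k+\varphi_k^2/\ell\big)\le-c.\tag{7}$$
Indeed, one then takes $\chi_k=-\varphi_ky_k-\varphi_k^2/\ell-\eta$ on the window, with $\eta$ small.

**Lemma 2.** *Every method (2) of order three has bursts at some finite level.*

*Proof.* We take $M=2N$ with $N$ large. Until $N$ is fixed, constants do not depend on it.

If some $b_k<-c_0/2$ in the window, take $\varphi=0$, $\chi_k=-1$ at that index, and $\chi=-\eta$ on the rest of the window. Then (6) holds for small $\eta$. So assume that $b_k\ge-c_0/2$ throughout the window.

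*Step 1: limit functionals.* Given a smooth function $Q$, set $y_j=Q(s_j)$ and $\phi_j=Q'(s_j)$ for $j\le k$. Continue by (4) with $\phi_j=d_j=0$ for $j>k$, and let $\Phi_k(Q)=\lim_j y_j$. This is a linear combination of $Q(s_j)$ and $Q'(s_j)$, $k-\tau<j\le k$, with bounded coefficients. Also $\Phi_k(1)=1$.

If $Q$ is cubic, the sequences defining $\Phi_k(Q)$ and $\Phi_{k-1}(Q)$ agree before $k$, and both satisfy (4) with $d=0$ from $k$ on. Their inputs differ only in $\phi_k$, so their limits differ by $b_kQ'(s_k)$. Taylor's theorem then gives, for general $Q$,
$$\Phi_k(Q)-\Phi_{k-1}(Q)=b_kQ'(s_k)+O\big(\|Q^{(4)}\|_\infty\big).\tag{8}$$

*Step 2: some $\Phi_k$ has negative variance.* Define
$$\theta_k=\Phi_k(s),\qquad v_k=\Phi_k\big((s-\theta_k)^2\big),\qquad \kappa_k=\Phi_k\big((s-\theta_k)^3\big).$$
The numbers $\theta_k-s_k$, $v_k$ and $\kappa_k$ are bounded, and $\theta_k-\theta_{k-1}=b_k$. Let $\bar\theta_k=(\theta_k+\theta_{k-1})/2$ and $\sigma_k=s_k-\bar\theta_k$. Applying (8) to $(s-\bar\theta_k)^2$ and $(s-\bar\theta_k)^3$ gives
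$$v_k-v_{k-1}=2b_k\sigma_k,\qquad \kappa_k-\kappa_{k-1}+\tfrac32b_k(v_k+v_{k-1})+\tfrac14b_k^3=3b_k\sigma_k^2.$$
Substituting the first identity into the second,
$$\kappa_k-\kappa_{k-1}+\tfrac14b_k^3=\tfrac32\big[v_k(\sigma_k-b_k)-v_{k-1}(\sigma_k+b_k)\big].$$
Sum over $m+N\le k<m+2N$. Since $\sigma_{k+1}-\sigma_k=s_{k+1}-s_k-\frac12(b_k+b_{k+1})$, we obtain
$$\sum_k\omega_kv_k=-\frac16\sum_kb_k^3+O(1),\qquad \omega_k=s_{k+1}-s_k+\frac{b_k+b_{k+1}}2\in[c_0/2,\,C].$$

Telescoping $\theta_k$ gives $\sum b_k\ge c_0N-O(1)$. Also $b^3\ge c_0^3+3c_0^2(b-c_0)$ for $b\ge-2c_0$. Hence $\sum b_k^3\ge c_0^3N-O(1)$. For large $N$, some index $l$ in this range therefore has $v_l\le-c_1$, with $c_1>0$ independent of $N$ and $m$.

*Step 3: a ramp.* Fix a smooth cutoff $\Theta$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put
$$Q(s)=(s-\theta_l)\,\Theta\Big(\frac{s-s_l}{c_0N}\Big),$$
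and let $\varphi_j=Q'(s_j)$ for $j\le l$ and $\varphi_j=0$ for $j>l$. Then $Q$ vanishes near $s_j$ for $j\le m$, and
$$Q'=O(1),\qquad Q^{(4)}=O(N^{-3}),\qquad (Q^2)^{(4)}=O(N^{-2}).$$
Up to index $l$, the sequence $Q(s_j)$ satisfies (4) with input $\varphi$ and at most $2N$ nonzero defects, each $O(N^{-3})$. Thus $y_j=Q(s_j)+O(N^{-2})$ for $j\le l$. By (8),
$$\sum_jb_j\varphi_jy_j=\frac12\sum_{m<j\le l}b_j(Q^2)'(s_j)+O(1/N)=\frac12\Phi_l(Q^2)+O(1/N).$$
For large $N$ we have $\Phi_l(Q^2)=v_l$, so the sum is at most $-c_1/4$. Fix such an $N$. Then (7) holds for large $\ell$. ∎

For method (1), write
$$\frac1{\delta(\zeta)}=\frac{1+\zeta}{2(1-\zeta)}+G(\zeta).$$
The function $G$ is analytic on the closed unit disk, and $\operatorname{Re}G=\operatorname{Re}(1/\delta)$ on the circle. We identify power series with their coefficient sequences. If $\delta*y=\phi$ and both sequences vanish at negative indices, then
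$$y_k=\tfrac12(S_k+S_{k-1})+(G*\phi)_k,\qquad S_k=\sum_{j\le k}\phi_j.\tag{9}$$
In particular, $b_j=1$ and $\tilde b_j=1/\bar\xi$ for $j\ge\tau$.

**Lemma 3.** *Method (1) has bursts at every level $\ell>\ell^*$.*

*Proof.* Choose $\omega\in(0,\pi)$ with $\operatorname{Re}G(e^{i\omega})<-1/\ell$, and let $\varphi_k=\cos(\omega(k-m))$ on the window. The first term of (9) contributes $\frac12(\sum\varphi_k)^2=O(1)$ to $\sum\varphi_ky_k$. The coefficients of $G$ decay geometrically, so
$$\sum_k\big(\varphi_ky_k+\varphi_k^2/\ell\big)=\frac M2\big(\operatorname{Re}G(e^{i\omega})+1/\ell\big)+O(1)$$
as $M\to\infty$. This gives (7). ∎

### A.2 From bursts to a convex function

**Lemma 4.** *Let the method have order $p$ and bursts at level $\ell$, and let Assumption 2 hold. There are $c,C>0$ such that, for every small $\alpha$ and every $0<W\le c\sqrt\alpha$, there are a $C^\infty$ perturbation $\Psi$ and an index $k_*$ with $t_{k_*}\le T$ satisfying:*

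1. *$\|\nabla\Psi\|\le CW$, and $\Psi$ is $(\ell/\alpha)$-smooth.*
2. *The support of $\Psi$ is compact, is disjoint from $u([0,T])$, and lies within $C\sqrt\alpha$ of it.*
3. *The iterates for $f+\Psi$ satisfy $\|e_k\|\le C\alpha$ for $k\le k_*$, and $\|e_{k_*}\|\ge c(\alpha^p+W\sqrt\alpha)$.*

*Proof.* We first run (2) with $g_k=\nabla f(x_k)+w_k$, choosing the vectors $w_k$ ourselves. Each step has a unique solution because $\beta_{k,0}\ge0$. Afterwards we construct $\Psi$ with $\nabla\Psi(x_k)=w_k$.

With $\phi,d$ as in (5), put
$$P_k=-\alpha w_k,\qquad E_k=\alpha^p+\max_{j\le k}\|e_j\|,\qquad Z_k=e_0+\sum_{j\le k}(b_j\phi_j+\tilde b_jd_j).$$
Since $\phi_k=P_k+O(\alpha\|e_k\|)$, Lemma 1 gives
$$Z_k=Z_{k-1}+b_kP_k+O(\alpha E_k),\qquad e_k=Z_k+\sum_{j\le k}(K_{k,j}-b_j)P_j+O(\alpha E_k).\tag{10}$$
By uniqueness for the flow of $f$, $\dot u$ never vanishes. Write
$$Z_m=z_m\mathbf t_m+R_m\mathbf n_m,$$
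where $\mathbf t_m$ is the unit tangent at $t_m$, $\mathbf n_m\perp\mathbf t_m$ is a unit vector, and $R_m\ge0$.

*Step 1: an initial normal error.* Fix a small $t_*\in(0,T/2)$. Take $w_k=0$ up to the first index $m$ with $t_m\ge t_*$. Lemma 1 and Gronwall's inequality give $\|e_k\|\le C(\|e_0\|+t_k\alpha^p)$ for $k\le m$.

For the shifted start, it follows that $Z_m=\alpha^p(\mathbf n_0+O(t_*))$. For the exact start, $d_j=\gamma\alpha^{p+1}(u^{(p+1)}(0)+o(1))$ for $\tau\le j\le m$, with an error constant $\gamma\ne0$. Hence
$$Z_m=\gamma\,\bar\xi^{-1}t_*\alpha^p\big(u^{(p+1)}(0)+o(1)\big),$$
where $o(1)$ refers to $\alpha\to0$ and then $t_*\to0$. In both cases, for $t_*$ small enough there is a constant $\Gamma\ge1$ with
$$|z_m|\le\Gamma R_m,\qquad \alpha^p\le\Gamma R_m,\qquad E_m\le4\Gamma R_m.\tag{11}$$

*Step 2: amplification.* Fix a small $\varepsilon>0$. The constants in $O(\cdot)$ below do not depend on it. Choose $D$ with $\rho^D\le\varepsilon$, put $M'=M+D$, and assume $M'\alpha\le\varepsilon^3$.

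Suppose that (11) holds at $m$, and write $R=R_m$. If $M'R^2>\varepsilon\alpha W^2$, stop and set $k_*=m$. Otherwise put $Y=\min\{\varepsilon R,\alpha W\}$, so that
$$M'\alpha R\le\varepsilon\,Y^2/R.\tag{12}$$
Since $n\ge3$, there is a unit vector $\mathbf n'$ orthogonal to $\mathbf t_m$ and $\mathbf n_m$. Take a burst on $(m,m+M]$ and set
$$P_k=Y\varphi_k\,\mathbf n'+\frac{Y^2}R\,\chi_k\,\mathbf n_m,\qquad m<k\le m'=m+M'.$$
We call this a cycle. Its last $D$ forces are zero.

We show by induction that (11) persists and that $R$ increases from cycle to cycle. In particular $Y$ does not decrease, so all forces up to $m'$ are $O(Y)$.

During the cycle, (10) gives $\|e_k\|\le2\Gamma R+O(\varepsilon R)+O(M'\alpha E_k)$. With (11), this yields $E_{m'}\le4\Gamma R$ for small $\varepsilon$. By (12), the remainders in (10) therefore add up to $O(\varepsilon Y^2/R)$ over the cycle. Earlier cycles contribute $O(\rho^DY)$ to the sum in (10). Thus
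$$e_k=Z_m+Yy_k\,\mathbf n'+O(\varepsilon Y).$$
For $m<k\le m+M$, (6) now gives
$$\langle P_k,e_k\rangle+\|P_k\|^2/\ell=Y^2\big(\chi_k+\varphi_ky_k+\varphi_k^2/\ell+O(\varepsilon)\big)\le-\tfrac\eta2Y^2.\tag{13}$$

At the end of the cycle,
$$Z_{m'}=Z_m+Y\Big(\sum b_k\varphi_k\Big)\mathbf n'+\frac{Y^2}R\Big(\sum b_k\chi_k\Big)\mathbf n_m+O(\varepsilon Y^2/R).$$
The tangent has turned by $O(M'\alpha)$. This changes the tangential and normal parts by $O(M'\alpha R)=O(\varepsilon Y^2/R)$. For small $\varepsilon$, (6) therefore gives
$$R_{m'}\ge R+\frac{\eta Y^2}{2R},\qquad |z_{m'}|\le|z_m|+\frac{\eta Y^2}{2R}.$$
So (11) holds at $m'$, and $R_{m'}^2\ge R^2+\eta Y^2$.

While $Y=\varepsilon R$, the quantity $R^2$ grows geometrically, which can last for $O_\varepsilon(\log(1/\alpha))$ cycles. Once $Y=\alpha W$, we stop within $1+\varepsilon/(\eta M'\alpha)$ further cycles. The total time is at most $\varepsilon/\eta+o(1)$, so the construction ends before $T$.

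At the stopping index, (10) gives $\|e_{k_*}\|\ge R_{k_*}/2$. The stopping rule and (11) make this at least $c(\alpha^p+W\sqrt\alpha)$. Also $E_{k_*}\le C\alpha$. If no cycle was run, take $\Psi=0$. Otherwise we continue.

*Step 3: one cap for each force.* For $0\le k\le k_*$, let
$$\lambda=\alpha/\ell,\qquad q_k=x_k-\lambda w_k,\qquad \tilde e_k=q_k-u(t_k).$$
For each $k$ in a burst window, define
$$\psi_k(x)=\langle w_k,x-q_k\rangle-\frac\mu8\|x-q_k\|^2.$$
We claim that
$$\psi_k(u(t))<0\quad(0\le t\le T),\qquad \psi_k(q_j)\le0\quad(0\le j\le k_*).\tag{14}$$

Let $m,R,Y$ belong to the cycle containing $k$, and put $h=|t-t_k|$. The value $f(u(t))$ decreases at a rate bounded below, and $w_k\perp\dot u(t_m)$. These two facts give, respectively,
$$\|u(t)-u(t_k)\|\ge ch,\qquad |\langle w_k,u(t)-u(t_k)\rangle|\le C\|w_k\|\,h(\alpha+h).\tag{15}$$

For the first claim, let $\varrho=\|u(t)-q_k\|$. Then $h\le C(\varrho+R)$. We also have $\|w_k\|\le CY/\alpha\le C\sqrt\alpha$, and $R\le Y/\sqrt\alpha$ by (12). The last expression in (15) is therefore at most
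$$CY(\varrho+R)+C\sqrt\alpha\,(\varrho^2+R^2)\le C\sqrt\alpha\,\big(\varrho^2+Y^2/\alpha\big).$$
Inequality (13) says that $\langle w_k,\tilde e_k\rangle\ge\eta Y^2/(2\alpha)$. Hence, for small $\alpha$,
$$\psi_k(u(t))\le C\sqrt\alpha\Big(\varrho^2+\frac{Y^2}\alpha\Big)-\frac{\eta Y^2}{2\alpha}-\frac\mu8\varrho^2<0.$$

For the second claim, (12) for the last cycle gives $\alpha E_{k_*}\le C\alpha W$. By (10), $\|\tilde e_j-\tilde e_{j-1}\|\le C\alpha W$ for all $1\le j\le k_*$. Take $j\ne k$ and $h=|t_j-t_k|\ge c_0\alpha$. Then $\|\tilde e_j-\tilde e_k\|\le CWh$, and (15) gives
$$\|q_j-q_k\|\ge ch,\qquad \langle w_k,q_j-q_k\rangle\le C\big(W+W^2/\alpha\big)h^2.$$
So $\psi_k(q_j)\le0$ when $W/\sqrt\alpha$ is below a small constant. Since $\psi_k(q_k)=0$, this proves (14).

*Step 4: smoothing.* Let $\psi=\max\{0,\max_k\psi_k\}$, which is $(-\mu/4)$-convex. The set $\{\psi_k\ge0\}$ is a ball of radius $4\|w_k\|/\mu$ through $q_k$, and $\|\nabla\psi_k\|\le\|w_k\|$ on it. Thus $\psi$ is $CW$-Lipschitz, and by (14) its support has property 2.

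Take the Moreau envelope [9]
$$\Psi(x)=\min_q\Big\{\psi(q)+\frac1{2\lambda}\|x-q\|^2\Big\}.$$
It satisfies $0\le\Psi\le\psi$ and is $CW$-Lipschitz. For $1/\lambda\ge\mu/2$, the quadratic form
$$\frac1{2\lambda}\|x-q\|^2+\frac\mu4\|x\|^2-\frac\mu8\|q\|^2$$
is nonnegative, hence jointly convex. Therefore $\Psi$ is $(-\mu/2)$-convex. Also $\Psi-\|\cdot\|^2/(2\lambda)$ is concave. Together these make $\Psi$ a $(1/\lambda)$-smooth function [8].

If $k$ lies in a burst window, then $\psi\ge\psi_k$, with equality at $q_k$ by (14). The point $q_k$ minimizes the convex quadratic $\psi_k(q)+\|x_k-q\|^2/(2\lambda)$. So it attains the minimum defining $\Psi(x_k)$, and $\nabla\Psi(x_k)=(x_k-q_k)/\lambda=w_k$. For every other $k\le k_*$, we have $x_k=q_k$ and $\Psi(x_k)=0$, so $\nabla\Psi(x_k)=0=w_k$. Our sequence is therefore the run of (2) on $f+\Psi$.

Finally, for fixed $\alpha$, each iterate depends continuously on the gradient of a convex $C^1$ objective in the uniform norm. This follows by induction from the strong monotonicity of $x\mapsto x+\alpha\beta_{k,0}\nabla F(x)$. Mollifying $\Psi$ at a small enough radius thus makes it $C^\infty$ and preserves all three properties. ∎

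### A.3 Proofs of Theorems 1, 2(b) and 3(b)

**Lipschitz gradients.** Apply Lemma 4 with $W=c\sqrt\alpha$ and $c$ small. For Theorem 1(a), use the bursts of Lemma 2 and enlarge $\ell$ by one to absorb $L_0$. For Theorem 2(b), use Lemma 3 at a level strictly between $\ell^*$ and $\ell$.

**Hölder gradients.** Property 1 of Lemma 4 gives
$$\|\nabla\Psi(x)-\nabla\Psi(y)\|\le(2CW)^{1-\nu}(\ell/\alpha)^\nu\|x-y\|^\nu.$$
Take $W=c\,\alpha^{\max\{1/2,\ \nu/(1-\nu)\}}$. For small $c$, the Hölder constant is at most $L_0/2$. The error is at least a constant times $\alpha^p+W\sqrt\alpha$, hence at least a constant times $\alpha^r$. With Lemma 3, this proves the first claim of Theorem 3(b).

**A single function.** Choose $\alpha_1>\alpha_2>\cdots\to0$ inductively, with perturbations $\Psi_i$ as just constructed. The supports of $\Psi_1,\dots,\Psi_{i-1}$ have positive distance from the trajectory. By properties 2 and 3, for small $\alpha_i$ they meet neither the support of $\Psi_i$ nor the iterates of run $i$ up to its stopping index. So that part of run $i$ is also the run on $f+\Psi_1+\dots+\Psi_i$.

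By continuity, there is $\gamma_i\in(0,1]$ such that run $i$ keeps half its error on every convex $C^1$ objective whose gradient is uniformly within $\gamma_i$ of this one. Since $\|\Psi_i\|_{C^1}\to0$ as $\alpha_i\to0$, we may also require $\|\Psi_i\|_{C^1}\le2^{-i}\min_{j<i}\gamma_j$ for $i\ge2$.

Then $\Psi=\sum_i\Psi_i$ converges in $C^1$. The supports are disjoint, so $\Psi=\sup_i\Psi_i$ is $(-\mu/2)$-convex. At most two terms contribute to $\nabla\Psi(x)-\nabla\Psi(y)$, so the Hölder constant is at most $L_0$. Finally, $\operatorname{err}_{\alpha_i}(f+\Psi)\ge c\alpha_i^r$ for all $i$.

This completes Theorem 3(b). The same argument with $\nu=1/3$ and Lemma 2 proves Theorem 1(b). ∎

## Appendix B. CONVERGENCE PROOFS

Here the method is (1). Let $E=\operatorname{err}_\alpha(F)$, put $e_k=0$ for $k<0$, and set $\phi=\delta*e$. Write $\phi_k=P_k+\hat d_k$, where $P_k=-\alpha(g_k+\dot u(t_k))$ for $k\ge\tau$ and $P_k=0$ otherwise. The accurate start and (5) give $\sum_k\|\hat d_k\|\le C\alpha^p$.

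Fix $N$ with $t_N\le T$. Apply (9) and Parseval's identity to $\phi$ truncated at $N$. This gives
$$\tfrac12\|S_N\|^2-\frac1{\ell^*}\sum_{k\le N}\|\phi_k\|^2\le\sum_{k\le N}\langle\phi_k,e_k\rangle\le\sum_{k\le N}\langle P_k,e_k\rangle+C\alpha^pE.\tag{16}$$
Formula (9) also gives
$$\|e_N\|^2\le C\Big(\|S_N\|^2+\sum_{k\le N}\|\phi_k\|^2\Big).\tag{17}$$

**Lemma 5.** *Let $0<\ell<\ell^*$, $L=\ell/\alpha$ and $\epsilon\ge0$. Suppose that $F$ is convex and differentiable, and that for all $x,y$,*
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2+\epsilon.$$
*Then $E\le C(\alpha^p+\sqrt\epsilon)$.*

*Proof.* Let $w=\nabla F(y)-\nabla F(x)$. Bound $F(y-w/L)$ below by the tangent at $x$, and above by the hypothesis at $y$. This gives
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\|w\|^2/(2L)-\epsilon.$$
Adding the symmetric inequality yields $\langle w,y-x\rangle\ge\|w\|^2/L-2\epsilon$. Hence
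$$\langle P_k,e_k\rangle\le-\|P_k\|^2/\ell+2\alpha\epsilon.$$
Choose $\theta\in(0,1)$ with $(1-\theta)/\ell>1/\ell^*$, and use $\|P_k\|^2\ge(1-\theta)\|\phi_k\|^2-\|\hat d_k\|^2/\theta$. Then (16) and (17) give $E^2\le C(\alpha^pE+\alpha^{2p}+\epsilon)$. ∎

**Proof of Theorem 2(a).** Apply Lemma 5 with $\epsilon=0$. ∎

**Proof of Theorem 2(c).** Write $u_k=u(t_k)$ and $\Delta e_k=e_k-e_{k-1}$. Since $\phi=a*\Delta e$ and $\operatorname{Re}a>0$, Parseval's identity gives
$$\sum_{k\le N}\|\phi_k\|^2\le C\sum_{k\le N}\langle\phi_k,\Delta e_k\rangle.$$
Monotonicity of $\partial F$ gives $\langle P_k,e_k\rangle\le0$. At $k=\tau$ this implies $\|e_\tau\|\le C\alpha$, and then $\|g_\tau\|\le C$. So the terms with $k\le\tau$ are $O(\alpha^2)$. For $k>\tau$,
$$\langle\phi_k,\Delta e_k\rangle=-\alpha\langle g_k,\Delta x_k\rangle-\langle(\delta*u)_k,\Delta u_k\rangle-\langle(\delta*u)_k,\Delta e_k\rangle-\langle\phi_k,\Delta u_k\rangle.$$
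We sum each term over $\tau<k\le N$.

By convexity, the first sum is at most $\alpha(F(x_\tau)-F(x_N))$. The subgradient inequalities at $x_\tau$ and $u_N$ bound this by
$$\alpha\big(F(u_\tau)-F(u_N)\big)+C\alpha^2+C\alpha E.$$

Both $(\delta*u)_k$ and $\Delta u_k$ equal $\alpha\dot u(t_k)+O(\alpha^2)$. Since $\frac d{dt}F(u)=-\|\dot u\|^2$ [7], the second sum equals $-\alpha(F(u_\tau)-F(u_N))+O(\alpha^2)$.

These two sequences have size $O(\alpha)$ and increments $O(\alpha^2)$. The sequences $\Delta e$ and $\phi=\Delta(a*e)$ are increments of sequences of size $O(E)$. Summation by parts therefore bounds the last two sums by $C\alpha E$.

Altogether, $\sum_{k\le N}\|\phi_k\|^2\le C(\alpha E+\alpha^2)$. Now (16) and (17) give $E^2\le C(\alpha E+\alpha^2)$. ∎

**Proof of Theorem 3(a).** For $\nu<1/3$, use Theorem 2(c). Otherwise, fix $0<\ell<\ell^*$ and let $L=\ell/\alpha\ge4H$. As in [6], Young's inequality gives, with $h=\|y-x\|$,
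$$F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le H(h^{1+\nu}+h^2)\le\tfrac L2h^2+CL^{-\frac{1+\nu}{1-\nu}}.$$
Lemma 5 yields $E\le C\big(\alpha^p+\alpha^{\frac{1+\nu}{2(1-\nu)}}\big)$. ∎

**Remark (dissipativity of BDF).** This property is known [2] and can be checked directly. For $|\zeta|=1$, let $s=1-\operatorname{Re}\zeta\in[0,2]$. For BDF1 to BDF4, $\operatorname{Re}a$ equals
$$1,\qquad 1+\tfrac s2,\qquad 1-\tfrac s6+\tfrac23s^2,\qquad 1-\tfrac s6-\tfrac56s^2+s^3,$$
and each is positive. For BDF5, with $y=s-1$,
$$30\operatorname{Re}a=6-13y+y^2(89+126y+48y^2).$$
The quadratic in parentheses is positive, which settles $y\le0$. For $y\ge0$, the expression is at least $6-13y+89y^2>0$. For BDF6, $\operatorname{Re}a=-7/15$ at $s=1$.
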